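# A short convergence proof for the combined steepest descent and BFGS method in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Yousefpour (Numer. Algor. 72:57–90, 2016) combined a descent method based on the Goldstein subdifferential with quasi-Newton updates. For a locally Lipschitz function with a bounded level set, the main theorem of that paper says that the method either stops or has only Clarke stationary cluster points. We prove this theorem directly from the definition of the Clarke subdifferential. As in the original proof, the matrix safeguard is taken to be in force when stationarity is tested. We also prove that every outer iteration is finite, under two properties which the original proof uses: the subgradient search returns, and the steps of each outer iteration are bounded away from zero. One subtraction of two inequalities replaces the usual contraction estimate. Two examples show that the conditions on the safeguard and on the steps cannot be omitted.

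**Keywords** Lipschitz functions · Goldstein subdifferential · Nonsmooth BFGS method · Global convergence

**Mathematics Subject Classification (2010)** 49J52 · 90C26

## 1 Introduction

Objective functions which are neither smooth nor convex are common in control, approximation and image processing. They are usually minimized by subgradient methods [1], bundle methods [2] or gradient sampling [3]. Another class of methods goes back to Goldstein [4] and moves against the shortest vector of the $\varepsilon$-subdifferential. In [5, 6], such a direction is approximated by collecting one vector at a time.

Quasi-Newton matrices often accelerate nonsmooth methods. The unmodified BFGS method is studied in [7], and it is joined with gradient sampling in [8]. Yousefpour [9] joined it with the method of [6], and a Riemannian version is given in [10]. The main result of [9], Theorem 4.1 there, is that the method either stops or has only Clarke stationary cluster points.

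The proofs known to us for methods of this class have two technical parts. The first shows that a direction is found in finitely many steps. A squared norm is expanded along a segment, a point of the segment is chosen in terms of a Lipschitz constant, and a contraction factor is extracted and iterated. This is done in [9, Proposition 4.3], following [5], and again in [11, Theorem 3.10] and [12, Theorem 4.2]. The second part passes to the limit by upper semicontinuity of the subdifferential; see [12, Theorem 5.1] and [13, Section 2]. Convex hulls need care at this point. In [9], an $\varepsilon$-subgradient is treated as a subgradient at a single nearby point, which it need not be.

In this paper, each part is reduced to a few lines. For the first, the collected subgradients stay a fixed distance apart in a bounded set. For the second, all subgradients near a cluster point lie in one half-space, and so do their convex combinations. No result of [9] and no theorem of nonsmooth analysis is used. The first device is classical in convex cutting-plane and bundle methods; see [14] and [2, Chapter IX]. The second is the reasoning behind the upper semicontinuity of the generalized directional derivative [15, Proposition 2.1.1]. Descent steps are counted as in [4, 9]. Our contribution is the observation that these elementary arguments suffice for the variable metric method, whatever positive semidefinite update is used.

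We keep the hypotheses of [9] and make explicit what its proof asks of the algorithm. Stationarity of cluster points needs the matrix safeguard to precede the stationarity test. Finiteness of the outer iterations is proved when the subgradient search returns and the steps of each outer iteration have a positive lower bound.

Section 2 contains the definitions and Section 3 describes the line search. The method is stated and the theorem is proved in Section 4. Section 5, which the proof does not need, gives the two examples.

## 2 Preliminaries

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb R^n$. The letter $H$ denotes a symmetric positive semidefinite matrix. As in [9], $\|v\|_H=\langle Hv,v\rangle$, without a square root. The constants $0<c_1<c_2<1$ and $\sigma\in(0,1)$ are fixed.

### 2.2 Nonsmooth analysis

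For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, the generalized directional derivative, the Clarke subdifferential and the Goldstein subdifferential are

$$f^\circ(x,d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},\tag{1}$$

$$\partial f(x)=\{v:\langle v,d\rangle\le f^\circ(x,d)\text{ for all }d\in\mathbb R^n\},\tag{2}$$

$$\partial_\varepsilon f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\varepsilon}\partial f(y).$$

The set $\partial_\varepsilon f(x)$ is bounded. Indeed, let $L$ be a Lipschitz constant of $f$ on the ball of radius $2\varepsilon$ about $x$. If $\|y-x\|\le\varepsilon$ and $v\in\partial f(y)$, then $\|v\|^2\le f^\circ(y,v)\le L\|v\|$.

### 2.3 The matrix update

After a step $s$ with subgradient difference $y$, Algorithm 5 of [9] replaces $H$ by the identity $I$ or by

$$H-\frac{Hyy^TH}{\langle y,Hy\rangle}+\frac{ss^T}{\langle y,y\rangle}.\tag{3}$$

By the Cauchy–Schwarz inequality, this matrix is positive semidefinite whenever it is defined. We allow any positive semidefinite update. This covers (3), and also the usual BFGS formula when $\langle s,y\rangle>0$.

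## 3 Line search algorithm

Let $x$, $H$ and $w$ be given with $\|w\|_H>0$, and put

$$g=-Hw,\qquad A(t)=f(x+tg)-f(x)+c_1t\|w\|_H .$$

The method uses two searches along $g$.

The *line search* [9, Algorithms 1 and 2] accepts a trial step $t$ if $A(t)<0$ and the computed $\xi\in\partial f(x+tg)$ satisfies $\langle\xi,g\rangle\ge-c_2\|w\|_H$. It tries $t=1,2,4,\dots$ until $t$ is accepted or $A(t)\ge0$. This phase ends if $f$ is bounded below, since then $A(t)\to\infty$. If $A(t)\ge0$, it bisects the interval between the previous trial (or $0$) and $t$. A rejected midpoint becomes the right end if $A\ge0$ there, and the left end otherwise. An unsuccessful bisection is cut off after finitely many steps, by any rule, and returns its left end. Thus, for $f$ bounded below, the line search returns $\alpha\ge0$ with

$$f(x+\alpha g)\le f(x)-c_1\alpha\|w\|_H .\tag{4}$$

The *subgradient search* [9, Algorithm 3 and Remark 4.1] evaluates subgradients at points within distance $\varepsilon$ of $x$, chosen by bisection. By its stopping test, any vector $v$ that it returns satisfies

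$$v\in\partial_\varepsilon f(x),\qquad\langle v,g\rangle\ge-c_1\|w\|_H .\tag{5}$$

Only the properties (4) and (5) of the outputs enter the proof.

## 4 Convergence of the combined method

### 4.1 Computing descent direction

The following is Algorithm 4 of [9], together with the safeguard of [9, Remark 4.2].

**Algorithm 1** Computing descent direction

- **Step 0** Take $x$, $H$, $\varepsilon>0$, $\delta>0$ and $v_1\in\partial f(x)$. Put $l=1$.
- **Step 1** Let $w_l$ minimize $\|\cdot\|_H$ over $\operatorname{conv}\{v_1,\dots,v_l\}$. If $\|w_l\|_H<\sigma\|w_l\|^2$, replace $H$ by $H+\sigma I$ (the *safeguard*). Put $g_l=-Hw_l$. If $\|w_l\|_H\le\delta$, stop.
- **Step 2** If $f(x+\varepsilon g_l)\le f(x)-c_1\varepsilon\|w_l\|_H$, stop.
- **Step 3** Obtain $v_{l+1}$ from the subgradient search with $w=w_l$. Increase $l$ by one and go to Step 1.

The output consists of the current $H$, $w=w_l$ and $g=g_l$. At a stop in Step 1 we have, by construction,

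$$w\in\partial_\varepsilon f(x),\qquad\sigma\|w\|^2\le\|w\|_H\le\delta .\tag{6}$$

*Remark 4.1* In [9] the safeguard is stated outside the algorithms. The proof there uses the bounds by $\sigma$ and by $\delta$ for one and the same matrix, so we have placed the safeguard before the test $\|w_l\|_H\le\delta$. Example 5.1 shows that it cannot be postponed. The proofs below are unchanged if it is skipped in passes that do not stop in Step 1, or if $w_l$ is recomputed after it acts.

**Proposition 4.1** *Let $f$ be locally Lipschitz. If each call of the subgradient search returns, then Algorithm 1 stops.*

*Proof* Suppose that it does not. The safeguard acts at most once, because afterwards $H-\sigma I$ is positive semidefinite. Hence $H$ is constant for all large $l$. For such $l$ and any $i\le l$, the function $t\mapsto\|w_l+t(v_i-w_l)\|_H$ attains its minimum over $[0,1]$ at $0$. Its derivative there is nonnegative, which means $\langle v_i,g_l\rangle\le-\|w_l\|_H$. Subtracting this from the inequality in (5) gives

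$$\langle v_{l+1}-v_i,\,g_l\rangle\ge(1-c_1)\|w_l\|_H>(1-c_1)\delta .\tag{7}$$

All $v_l$ and $w_l$ lie in the bounded set $\partial_\varepsilon f(x)$. So $\{g_l\}$ is bounded and $\{v_l\}$ has a convergent subsequence. If $v_i$ and $v_{l+1}$ are consecutive terms of this subsequence, the left side of (7) tends to zero, a contradiction. □

### 4.2 Minimization algorithm

The following is Algorithm 5 of [9], with some of its choices left free. In [9], the sequences $\varepsilon_k$ and $\delta_k$ are geometric, $H$ is updated as in Section 2.3, and the subgradient $\xi$ of a successful line search is the next $v_1$ within an outer iteration.

**Algorithm 2** Minimization algorithm

- **Step 0** Take $x_1\in\mathbb R^n$ and positive sequences $\varepsilon_k\to0$ and $\delta_k\to0$. Put $x=x_1$, $H=I$ and $k=1$.
- **Step 1** Run Algorithm 1 with $x$, $H$, $\varepsilon_k$, $\delta_k$ and some $v_1\in\partial f(x)$, obtaining $H$, $w$ and $g$. If $w=0$, stop.
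- **Step 2** If $\|w\|_H>\delta_k$, obtain $\alpha$ from the line search, replace $x$ by $x+\alpha g$, update $H$ and go to Step 1.
- **Step 3** Put $x_{k+1}=x$, increase $k$ by one and go to Step 1.

The work done with one value of $k$ is the $k$th *outer iteration*. Part (i) of the next theorem is Theorem 4.1 of [9]. Part (ii) is the further claim, made in its proof, that the outer iterations end. That proof uses both conditions of (ii): Step 3 of [9, Algorithm 4] supposes that the subgradient search returns, and [9, (33)] rests on $\alpha\ge\varepsilon_k$.

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $M=\{x:f(x)\le f(x_1)\}$ be bounded.*

(i) *Either Algorithm 2 stops after finitely many steps with $w=0$, or every cluster point $x^*$ of $\{x_k\}$ satisfies $0\in\partial f(x^*)$.*

(ii) *Suppose that each call of the subgradient search returns and that, for each $k$, the step lengths of the $k$th outer iteration have a lower bound $\tau_k>0$. Then every outer iteration is finite. Hence, unless the algorithm stops, $\{x_k\}$ is infinite and has a cluster point.*

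*Proof* (i) Suppose that $x_{k+1}\to x^*$ along an infinite set $K$ of indices. Let $\bar w_k$ be the last vector $w$ of the $k$th outer iteration. By (6), $\bar w_k\in\partial_{\varepsilon_k}f(x_{k+1})$ and $\bar w_k\to0$.

Fix $d\in\mathbb R^n$ and $\gamma>f^\circ(x^*,d)$. There is $r>0$ such that the quotient in (1) is at most $\gamma$ whenever $\|y-x^*\|<r$ and $0<t<r$. Hence $f^\circ(y,d)\le\gamma$ throughout this open ball. By (2), all subgradients at its points lie in the convex set $\{v:\langle v,d\rangle\le\gamma\}$. For large $k\in K$ we have $\|x_{k+1}-x^*\|+\varepsilon_k<r$, so $\langle\bar w_k,d\rangle\le\gamma$. In the limit, $0\le\gamma$. Therefore $f^\circ(x^*,d)\ge0$ for every $d$, that is, $0\in\partial f(x^*)$.

(ii) Since $M$ is compact, $f$ is bounded below. Every line search therefore returns, and every call of Algorithm 1 stops by Proposition 4.1. By (4), each line search of the $k$th outer iteration lowers $f$ by at least $c_1\tau_k\delta_k$, so there are only finitely many of them. Finally, (4) keeps all iterates in the compact set $M$. □

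*Remark 4.2* A bisection nearly identical to the subgradient search can run forever, even for a semismooth function [16, Example 1]. We therefore state its return as a condition in (ii). The bound $\alpha\ge\varepsilon_k$ is inferred in [9] from the test in Step 2 of Algorithm 1, but Example 5.2 shows that it does not follow. It is easily enforced, as in [11, Algorithm 3]: replace any shorter step by $\varepsilon_k$, which satisfies (4) by that test, and reset $H$ to $I$. Part (i) needs neither condition.

## 5 Examples

In both examples $n=1$, the function is Lipschitz with bounded level sets, and each line search is run until it succeeds. The BFGS update is then $s/y$, where $s=\alpha g$ and $y=\xi-v_1$. Formula (3) gives $(s/y)^2$ instead, and both examples work with this substitution.

*Example 5.1* Part (i) can fail if the safeguard is applied only after Algorithm 1 has stopped and the choice between Steps 2 and 3 of Algorithm 2 has been made. Take $\sigma=1/2$, $c_1=3/4$, $\varepsilon_k=16^{-k}$ and $\delta_k=2^{-k}$, and define

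$$H_1=1,\quad s_k=\varepsilon_kH_k,\quad h_k=\tfrac43s_k,\quad H_{k+1}=h_k+\tfrac12,\quad x_k=-\sum_{j\ge k}s_j .$$

Then $1/2<H_k\le1$, so $s_{k+1}\le s_k/8$ and $|x_k|\le8s_k/7$. Let $f(x)=-x$ for $x\le x_1$ and at every $x_k$. Give $f$ the slopes $-7/4$ and $-1/4$ on the left and right halves of $[x_k,x_{k+1}]$, and let $f(x)=(|x-1|-1)/4$ for $x\ge0$.

Start the $k$th outer iteration at $x_k$ with $H=H_k$ and $v_1=-1\in\partial f(x_k)$. Algorithm 1 stops in Step 2 with $g=H_k$. For $2\varepsilon_k\le t\le1$,

$$A(t)=\tfrac12tH_k-\tfrac34|x_k|\ge s_k-\tfrac67s_k>0 .$$

So the line search reaches $t=\varepsilon_k$ and accepts it with $\xi=-1/4\in\partial f(x_{k+1})$. The updated matrix is $h_k$, and the next call has $\|w\|_H=h_k/16\le\delta_k$. The outer iteration ends, and the late safeguard produces $H_{k+1}$. Thus the algorithm generates $x_k\to0$. However, $f^\circ(0,1)\le-1/4$, so $0\notin\partial f(0)$.

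*Example 5.2* Part (ii) fails without the lower bound on the steps. Take $\sigma=1/2$, $\varepsilon_1=3/4$, $\delta_1=1/4$ and an irrational $x_1\in(0,0.01)$. Let $f$ be a Lipschitz function with

$$f(x)=\begin{cases}-1,&|x|\in[0.35,0.4]\cup[0.7,0.8],\\ |x|,&|x|\notin(0.3,0.45)\cup(0.6,0.9).\end{cases}$$

Suppose that $x$ is irrational with $|x|<0.01$ and that, after the safeguard, $H$ is a rational number in $\{1\}\cup(0.5,0.51)$. This holds at the start. Then $w=\operatorname{sign}x$, $\|w\|_H>\delta_1$ and $f(x+\varepsilon_1g)=-1$, so Algorithm 1 stops in Step 2.

The line search finds $A>0$ at $t=1,\frac12,\frac14$, and it meets only points where $f=|\cdot|$. Its trial steps are rational, so it never meets $0$. Its bracket always contains the interval of acceptable steps given by

$$|x|<tH<\frac{2|x|}{1+c_1},$$

so it returns one of them. The new point is irrational and closer to $0$. Since $|s|<0.02$ and $|y|=2$, the update is a rational number in $(0,0.01)$, which the safeguard moves into $(0.5,0.51)$. The situation repeats, and the first outer iteration never ends, although the subgradient search is never called.

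## 6 Conclusions

The convergence theorem of [9] follows from (6) and the definition of the Clarke subdifferential. Under the two conditions of Theorem 4.1(ii), finiteness of the outer iterations follows from (4) and (7). The proof needs no contraction estimate, matrix factorization, mean value theorem, semicontinuity theorem or secant inequality. The contraction estimate remains useful for another purpose: it bounds the length of Algorithm 1 independently of the dimension. Our argument gives no such bound, and the theorem does not require one.

## References

Statement numbers in [11–13, 16] refer to the arXiv versions.

1. Shor, N.Z.: Minimization Methods for Non-differentiable Functions. Springer, Berlin (1985)
2. Hiriart-Urruty, J.B., Lemaréchal, C.: Convex Analysis and Minimization Algorithms II. Springer, Berlin (1993)
3. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. **15**, 751–779 (2005)
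4. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
5. Bagirov, A.M.: Continuous subdifferential approximations and their applications. J. Math. Sci. **115**, 2567–2609 (2003)
6. Mahdavi-Amiri, N., Yousefpour, R.: An effective nonsmooth optimization algorithm for locally Lipschitz functions. J. Optim. Theory Appl. **155**, 180–195 (2012)
7. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135–163 (2013)
8. Curtis, F.E., Que, X.: A quasi-Newton algorithm for nonconvex, nonsmooth optimization with global convergence guarantees. Math. Program. Comput. **7**, 399–428 (2015)
9. Yousefpour, R.: Combination of steepest descent and BFGS methods for nonconvex nonsmooth optimization. Numer. Algor. **72**, 57–90 (2016)
10. Hosseini, S., Huang, W., Yousefpour, R.: Line search algorithms for locally Lipschitz functions on Riemannian manifolds. SIAM J. Optim. **28**, 596–619 (2018)
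11. Gebken, B., Peitz, S.: An efficient descent method for locally Lipschitz multiobjective optimization problems. J. Optim. Theory Appl. (2021). arXiv:2004.11578
12. Maleknia, M., Soleimani-damaneh, M.: A descent subgradient method using Mifflin's line search for nonsmooth nonconvex optimization. arXiv:2304.04028 (2023)
13. Gebken, B.: Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods. arXiv:2410.01382 (2024)
14. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. **8**, 703–712 (1960)
15. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
16. Gebken, B.: A note on the convergence of deterministic gradient sampling in nonsmooth optimization. arXiv:2312.12032 (2023)
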